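# Near-Optimal Multiple-Source Ellipsoidal Localization, in Subexponential Time for Initial Sets of Bounded Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the localization of $N$ sources of positive energy in $\mathbb R^d$, $d\in\{2,3\}$, from acoustic energy measurements with unknown-but-bounded noise. The semidefinite programs of Meng et al. enclose each source in an ellipsoid, but do not compare it with the smallest valid one. We compute enclosing ellipsoids whose traces are within a factor $1+\eta$ of the optimum for noise bounds widened by $\eta$. The sensor geometry is arbitrary, the decay factor may be unknown in $[2,4]$, and a prescribed number of sensors may be faulty. For polynomially many sensors and input numbers of $O(\log N)$ bits, the running time is $\exp(O(\lambda^{1/d}N^{1-1/d}\log^2N))$, where $\lambda\le N$ is the density of the initial sets. Under the Exponential Time Hypothesis, this exponent is optimal up to the logarithmic factor, even if a polynomial loss in trace is accepted. When $\lambda$ is polylogarithmic, discarding any fixed positive fraction of the sensors, suitably chosen, gives the same guarantee for the remaining network in quasi-polynomial time.

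## 1. Introduction

An acoustic sensor records the sum of the energies that reach it from all sources. Every reading therefore depends nonlinearly on every unknown, and multiple-source localization does not separate into single-source problems. For Gaussian noise, maximum-likelihood and EM methods were developed in [2], [3]. When only noise bounds are known, one seeks for each source a small set that is certain to contain it.

Meng et al. [1] treated this set-membership problem. They linearize the model, bound the remainder, and obtain an enclosing ellipsoid for each source from a semidefinite program (SDP) [1, Proposition 4]. They also allow an unknown decay factor [1, Section 5]. These results establish containment, with no bound on conservatism. Calafiore [4] recently gave convex enclosures for a single source from range measurements, also without a formal tightness bound.

General methods can approach the optimum, at a high cost. Interval set inversion [5] has a worst-case cost exponential in the number of unknowns, here $(d+1)N$. For polynomial constraints, the sum-of-squares hierarchies of [6], [7] converge to the smallest ellipsoid as their degree grows. To our knowledge, no earlier method guarantees near-optimal ellipsoids for this model, with arbitrary sensors, in time $2^{o(N)}$, even when the initial sets are disjoint balls.

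This paper makes three contributions. Below, $B$ is the input precision and $\lambda$ is the density of the initial sets. Both are defined in Section 2.

- First, we strengthen containment to $(1+\eta)$-optimality, relative to noise bounds widened by $\eta$. The running time is $2^{O(B(B+\lambda^{1/d})N^{1-1/d})}$, whereas a grid search takes $2^{O(BN)}$.
- Second, after at most a fraction $\delta$ of the sensors is discarded, the same guarantee for the remaining network takes time $2^{\mathrm{poly}(B,\lambda,1/\delta)}$.
- Third, for $B=O(\log N)$, approximating the optimal trace within any fixed power of $N$ is NP-hard. Under the Exponential Time Hypothesis (ETH), the powers of $N$ and $\lambda$ in the first bound cannot be lowered.

The tools have earlier origins. Our separator argument follows Smith and Wormald [8] and, in particular, Har-Peled and Quanrud [9, Lemma 21]. Enumerating the separators of an unknown solution is done in [10]. Far-field expansions and equivalent sources come from the fast multipole method [11], [12], and the removal of sensors adapts the shifting idea of [13], [14]. The lower bounds use grid embeddings as in [15] and weighted orientations as in [16]. The new step is to enumerate equivalent sources for a field that is not known. This splits the localization problem into two independent problems of the same form.

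Section 2 formulates the problem, and Section 3 bounds the interaction across a separator. Section 4 contains the algorithm and the main result. Section 5 treats the removal of sensors, Section 6 gives the lower bounds, and Section 7 concludes. All proofs are in the appendices.

## 2. Preliminaries

### 2.1 Acoustic Energy Attenuation Model

Let $d\in\{2,3\}$. There are $L$ sensors with known positions $r_l\in\mathbb R^d$ and gains $g_l>0$. Source $n$ has state $x_n=(s_n,\rho_n)$, consisting of its energy and position. The readings are

$$y_l=f_l(x,\alpha)+\varepsilon_l,\qquad f_l(x,\alpha)=g_l\sum_{n=1}^N\frac{s_n}{\|\rho_n-r_l\|^{\alpha}},\tag{1}$$

where $\alpha\in[\alpha_1,\alpha_2]\subset[2,4]$. We set $f_l=+\infty$ if a source is at $r_l$.

The noise satisfies $\varepsilon_l\in[D_l,U_l]$, except at no more than $q\le L$ unidentified faulty sensors, whose readings are arbitrary. The setting of [1] is $q=0$. Put $J_l=[y_l-U_l,\,y_l-D_l]$. For an interval $J$, write $J\pm e$ for $J+[-e,e]$.

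### 2.2 Multiple-source Ellipsoidal Localization Problem

As in [1], $x_n$ lies in a given initial set $\mathcal E_n=\mathcal E_n^s\times\mathcal E_n^\rho$. Here $\mathcal E_n^s\subset(0,\infty)$ is a compact interval, possibly a point, and

$$\mathcal E_n^\rho=\{\rho:(\rho-\hat\rho_n)^TP_n^{-1}(\rho-\hat\rho_n)\le1\},\qquad P_n\succ0.$$

Let $\mathcal E=\prod_n\mathcal E_n$. For $e\ge0$, define

$$F(e)=\{x\in\mathcal E:\ \text{for some }\alpha\in[\alpha_1,\alpha_2],\ f_l(x,\alpha)\in J_l\pm e\text{ for all but at most }q\text{ indices }l\}.$$

Thus $F(0)$ is the set of states that explain the data. We assume that it is nonempty. The projections of $F(e)$ onto $x_n$ and $\rho_n$ are denoted by $F_n(e)$ and $F_n^\rho(e)$.

The trace of an ellipsoid is the trace of its shape matrix. Let $\mathrm{opt}(X)$ be the infimum of the traces of ellipsoids containing $X$. Given a tolerance $\eta\in(0,1]$, an ellipsoid is **$\kappa$-tight** for source $n$ if it contains $F_n^\rho(0)$ and has trace at most $\kappa\,\mathrm{opt}(F_n^\rho(\eta))$.

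Two parameters govern the running time.

- The **precision** is an integer $B\ge1$ such that $N,L\le2^B$ and every input number, including $\eta$, is a ratio of integers of absolute value at most $2^B$.
- Sources with the same initial set form one **type**. The **density** $\lambda$ is the least integer such that every ball meets the position ellipsoids of at most $\lambda$ types, counting only ellipsoids whose diameter is at least that of the ball.

In Sections 3–5, $C$ and the constants in $O(\cdot)$ are absolute, and $C$ may change between occurrences. Boxes and cubes are closed and axis-parallel.

**Remark 1.** We always have $\lambda\le N$. If the position ellipsoids are balls of any radii with bounded overlap, then $\lambda=O(1)$ [9, Lemma 6]. If all sources share one initial set, so that no individual initial guess is given, then $\lambda=1$.

**Remark 2.** The compact sets $F(\eta)$ decrease to $F(0)$ as $\eta\downarrow0$. Hence $\mathrm{opt}(F_n^\rho(\eta))$ tends to $\mathrm{opt}(F_n^\rho(0))$, the best value available to any guaranteed method.

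## 3. Bounding the Interaction

This section shows that the sources can be divided into two groups that affect each other's sensors only through a small number of fictitious sources. We first discretize the states. Put $\tau=\eta/(16N)$.

**Lemma 1.** In time $2^{O(B)}$, one can construct numbers $\zeta\ge\zeta_0\ge2^{-O(B)}$ and grids $\mathcal A\subset[\alpha_1,\alpha_2]$ and $G_n\subset\mathcal E_n$ with $O(B)$-bit rational coordinates. The grid $G_n$ depends only on the type of $n$, and no grid position is a sensor position. With $h=\eta\zeta_0/16$, the following hold.

(a) Let $(x,\alpha),(x',\alpha')\in\mathcal E\times[\alpha_1,\alpha_2]$ satisfy $\max_n\|x_n-x_n'\|\le\zeta$ and $|\alpha-\alpha'|\le\zeta$. If $f_l(x,\alpha)\in J_l\pm1$, then $|f_l(x,\alpha)-f_l(x',\alpha')|\le\eta/4$.

(b) For each $\rho\in\mathcal E_n^\rho$, the part of $\mathcal E_n^\rho$ within distance $\zeta$ of $\rho$ contains a ball of radius $\zeta_0$.

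(c) For each $(x,\alpha)\in\mathcal E\times[\alpha_1,\alpha_2]$, there are $x'\in\prod_nG_n$ with pairwise distinct positions and $\alpha'\in\mathcal A$ such that $\max_n\|x_n-x'_n\|\le h$ and $|\alpha-\alpha'|\le h$.

*Proof.* Appendix A.

Fix $\alpha\in\mathcal A$ and omit it from the notation. For any finite collection $\nu$ of sources, $f_l(\nu)$ is the corresponding sum in (1). A **configuration** on $I\subset\{1,\dots,N\}$ is an element $x_I\in\prod_{n\in I}G_n$.

**Proposition 1.** Consider the sources of a configuration and a set of sensors. Suppose that one of these two sets lies in a box $Q$ with sides at most $t$, and the other is at distance at least $w$ from $Q$, where $0<w\le t$. Then one can keep $O(B^d(t/w)^{d-1})$ of the sources and give them new nonnegative energies with the same total, so that $f_l$ changes by at most $\tau/4$ at each of these sensors.

*Proof.* Appendix B.

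We allow one source $n$ to be **pinned** at a point $z\in G_n$. It then forms a type of its own, with grid $\{z\}$.

A **$K$-proxy** is a collection of at most $K$ fictitious sources at grid positions, with energies in $2^{-CB}\mathbb Z\cap[0,2^{CB}]$. A **$K$-split** of $I$ consists of a box $Q$, two $K$-proxies $\nu_1,\nu_2$, and a partition $I=I_1\cup I_2$ with the following properties.

1. Both parts have at least $|I|/28$ members.
2. At most $K$ types are declared exceptional. For each of them, $I_1$ receives some number of its members in $I$, taken in order of index.
3. For every other type, its members in $I$ go to $I_1$ if the type has a grid position in $Q$, and to $I_2$ otherwise.

Let $S_1$ be the set of sensors in $Q$, and $S_2$ the set of the other sensors.

We identify boxes that contain the same grid positions and sensors. There are $2^{O(B)}$ such boxes, because the faces can be moved inward until they meet these points. Hence all $K$-splits can be listed in time $2^{O(BK)}$.

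A split **represents** $x_I$ if, after a permutation of the states within each type,

$$|f_l(x_{I_2})-f_l(\nu_2)|\le\tfrac\tau2\quad(l\in S_1),\qquad |f_l(x_{I_1})-f_l(\nu_1)|\le\tfrac\tau2\quad(l\in S_2).\tag{2}$$

**Proposition 2.** Every configuration of $m\ge2$ sources with distinct positions is represented by a $K(m)$-split, where

$$K(m)=\big\lceil C(B+\lambda^{1/d})\,m^{1-1/d}\big\rceil.\tag{3}$$

*Proof.* Appendix C.

**Remark 3.** Interactions between distant sources and sensors are retained in the proxies. Series expansions are needed only to prove that good proxies exist. The algorithm itself only evaluates sums of the form (1).

## 4. Multiple-source Ellipsoidal Localization Algorithm

Once a split is chosen, each group of sources has two tasks. At its own sensors, it must explain the readings minus the field of the other group's proxy. At the remaining sensors, it must reproduce the field of its own proxy. Both tasks are interval constraints on $f_l$, so the procedure can be applied recursively.

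A subproblem $(I,J,\mathcal O,q)$ specifies a set $I$ of sources, intervals $J_1,\dots,J_L$, a set $\mathcal O$ of sensors that may fail, and a budget $q$. A configuration $x_I$ is **$e$-consistent** if $f_l(x_I)\in J_l\pm e$ for every $l$, except for at most $q$ indices in $\mathcal O$. Let $\tilde f_l$ denote a computed multiple of $\tau/2$ within $\tau/2$ of $f_l$.

**Algorithm 1: Consistency test for $(I,J,\mathcal O,q)$**

1. If $I=\{n\}$, accept if some $z\in G_n$ has $\tilde f_l(z)\in J_l\pm\tau$ for every $l$, except for at most $q$ indices in $\mathcal O$. Otherwise reject.
2. If $|I|\ge2$, do the following for every $K(|I|)$-split and all nonnegative integers $q_1,q_2$ with $q_1+q_2=q$.
   - For $j\in\{1,2\}$ and $l\in S_j$, set
   $$v_l=\tilde f_l(\nu_{3-j}),\qquad J_l^{j}=(J_l-v_l)\pm\tau,\qquad J_l^{3-j}=[v_l-\tau,v_l+\tau].\tag{4}$$
   - Test $(I_j,J^j,\mathcal O\cap S_j,q_j)$ for $j=1,2$. Accept if both tests accept.
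3. Reject if no choice led to acceptance.

**Proposition 3.** Algorithm 1 accepts if there is a $0$-consistent configuration with distinct positions. If it accepts, there is a $(4|I|-2)\tau$-consistent configuration. Its running time is $2^{O(BK(N))}$.

*Proof.* Appendix D.

**Algorithm 2: Near-optimal ellipsoidal localization**

For $n=1,\dots,N$:

1. For each $z\in G_n$ and $\alpha\in\mathcal A$, pin source $n$ at $z$. Run Algorithm 1 on all sources, with intervals $J_l\pm\eta/4$, $\mathcal O=\{1,\dots,L\}$ and budget $q$.
2. Let $Z_n$ be the set of points $z$ accepted for some $\alpha$, and let $Z_n^\rho$ be the set of their positions.
3. Output $Y_n=\{x_n\in\mathcal E_n:\mathrm{dist}(x_n,Z_n)\le\zeta\}$.
4. Output an ellipsoid $(c,P)$ that is feasible, and optimal within a factor $1+\eta/2$, for
$$\min\ \mathrm{trace}(P)\quad\text{subject to}\quad\begin{bmatrix}P&v-c\\(v-c)^T&1\end{bmatrix}\succeq0\quad\text{for all }v\in Z_n^\rho+\{-h,h\}^d.\tag{5}$$

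**Proposition 4 (main result).** For every instance of Section 2 and every source $n$, the output of Algorithm 2 satisfies

$$F_n(0)\subset Y_n\subset F_n(\eta),\tag{6}$$

and its ellipsoid is $(1+\eta)$-tight. The algorithm is deterministic and uses

$$2^{O\left(B(B+\lambda^{1/d})N^{1-1/d}\right)}\tag{7}$$

bit operations. For $B=O(\log N)$ and $\lambda=O(1)$, this is $2^{O(\sqrt N\log^2N)}$ in the plane and $2^{O(N^{2/3}\log^2N)}$ in space.

*Proof.* Appendix E.

**Remark 4.** Any guaranteed method, run with noise bounds widened by $\eta$, returns an ellipsoid containing $F_n^\rho(\eta)$. Our trace is at most $1+\eta$ times its trace. This comparison covers any number of iterations of a valid SDP update, and any level of a relaxation hierarchy.

**Remark 5.** The inclusions (6) also bound the energies, and they retain the nonconvex shape of the feasible set. This matters when all sources share an initial set. Their labels are then interchangeable, so $Y_n$ is more informative than a single ellipsoid.

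## 5. Some Sensors May Be Discarded

The splits become much smaller if every separator can be placed in a corridor without sensors. Let $0<\theta\le1$. Call the sensors **$\theta$-porous** if, on each coordinate axis, every closed interval of any length $R>0$ contains an open interval of length $\theta R$ that is free of sensor coordinates.

**Lemma 2.** (a) For $\delta\in(0,1)$, one can discard at most $\delta L$ sensors, using only the sensor positions, so that the others are $\theta$-porous with $\theta\ge\delta/(CB)$.

(b) For $\theta$-porous sensors, Proposition 2 holds with $K(m)=\lceil C(B^d+\lambda)\theta^{1-d}\rceil$.

*Proof.* Appendix F.

**Proposition 5.** Discard sensors as in Lemma 2(a), and run Algorithm 2 with the value of $K$ in Lemma 2(b). Then (6) and $(1+\eta)$-tightness hold for the remaining network, and the running time is

$$2^{O\left(B^{d+1}(B^d+\lambda)\,\delta^{1-d}\right)}.$$

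This is quasi-polynomial in $N$ when $B$, $\lambda$ and $1/\delta$ are polylogarithmic.

*Proof.* Appendix F.

**Remark 6.** Removing sensors can only enlarge $F(0)$, so the output still contains the true state. Tightness is measured against the remaining sensors only.

## 6. Lower Bounds

By the sparsification lemma [17], ETH implies that 3-SAT with $M$ clauses cannot be decided in time $2^{o(M)}$. We use it in this form.

**Proposition 6.** Fix $d\in\{2,3\}$, a rational $\alpha\in[2,4]$ and an integer $b\ge1$. Consider instances with known $\alpha$, known energies, unit gains, $q=0$, $L=O(N)$ and $B=O(\log N)$, where the constants may depend on the fixed parameters. Finding an $N^b$-tight ellipsoid for source 1 is NP-hard. Under ETH, the following also hold.

(a) It cannot be done in time $2^{o(N^{1-1/d})}$, even when all energies are 1 and the position ellipsoids are disjoint congruent balls with $\lambda=1$. In the single case $(d,\alpha)=(3,2)$, this bound is replaced by $2^{o(N^{2/3}/\log^{1/3}N)}$.

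(b) For each fixed rational $\gamma\in[0,1]$, it cannot be done in time $2^{o(N^{\gamma/d}N^{1-1/d})}$ on instances with $\lambda=O(N^\gamma)$.

*Proof.* Appendix G.

**Remark 7.** For $B=O(\log N)$, the exponent in (7) is therefore optimal under ETH up to a factor $O(\log^2N)$, throughout the range $\lambda=N^\gamma$. Moreover, unless P = NP, no polynomial-time refinement of the SDP approach can be $N^b$-tight on all instances.

## 7. Conclusion

Ellipsoids that are near-optimal for slightly widened noise bounds can be computed in subexponential time when the precision is logarithmic and the initial sets have bounded density. Under ETH, the exponent is optimal up to logarithms. Discarding a small fixed fraction of the sensors makes the time quasi-polynomial, with tightness measured against the remaining network.

The improvement over [1] concerns the guarantee. Each SDP update in [1] is far cheaper than our algorithm, whose constants are large and which we have not implemented. A practical version, and the exact dependence on $B$, remain open.

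## Appendix A. Proof of Lemma 1

All gains, all admissible energies and all semi-axes of the $\mathcal E_n^\rho$ lie between $2^{-O(B)}$ and $2^{O(B)}$.

(a) The terms of $f_l$ are positive. So if $f_l(x,\alpha)\in J_l\pm1$, each term is at most $2^{O(B)}$, and every source is at distance at least $\Delta=2^{-CB}$ from $r_l$. If $\zeta\le\Delta/2$, these distances stay in $[\Delta/2,2^{O(B)}]$ along the segment from $(x,\alpha)$ to $(x',\alpha')$. On this segment, all first derivatives of $f_l$ are bounded by $2^{O(B)}$. Since $N\le2^B$, a sufficiently small $\zeta=2^{-O(B)}$ proves (a).

(b) Shrink $\mathcal E_n^\rho$ toward $\rho$ by a factor $t\le1$. The image lies in $\mathcal E_n^\rho$, is within distance $t2^{O(B)}$ of $\rho$, and contains a ball of radius $t2^{-O(B)}$. A suitable $t=2^{-O(B)}$ proves (b).

(c) Apply the argument of (b) with $h/2$ in place of $\zeta$. For a large constant $C$, every point of $\mathcal E_n^\rho$ then has at least $N+L$ points of $\mathcal E_n^\rho\cap2^{-CB}\mathbb Z^d$ within distance $h/2$. Use this lattice, with the sensor positions removed, for the grid positions. Distinct positions can now be chosen one source at a time. For the energies and for $\alpha$, use uniform grids with step at most $h/2$. $\square$

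## Appendix B. Proof of Proposition 1

*Step 1: covering $Q$.* Let $\Omega=\{v:\mathrm{dist}(v,Q)\ge w\}$. Call a cube with center $c$ and circumradius $\varrho$ *good* if $\mathrm{dist}(c,\Omega)\ge8\varrho$. Start from a cube of side $t$ containing $Q$. Discard cubes that miss $Q$, and divide every remaining cube that is not good into $2^d$ equal cubes.

A divided cube contains a point of $Q$ within $9\varrho$ of $\Omega$. Hence $\varrho\ge w/9$, and the cube is within $9\varrho$ of $\partial Q$. There are therefore $O((t/\varrho)^{d-1})$ divided cubes of each size. Summing over the sizes, $Q$ is covered by $O((t/w)^{d-1})$ good cubes.

*Step 2: separating the variables.* Let $u$ lie in a good cube with center $c$, and let $v\in\Omega$. Then

$$\|u-v\|^{-\alpha}=\|v-c\|^{-\alpha}(1+\xi)^{-\alpha/2},\qquad \xi=\frac{\|u-c\|^2-2\langle u-c,v-c\rangle}{\|v-c\|^2},$$

and $|\xi|\le\frac1{64}+\frac14<\frac13$. Since $\alpha\le4$, we have $\big|\binom{-\alpha/2}{j}\big|\le j+1$. The first $p$ terms of the binomial series thus have relative error $O(2^{-p})$. Their sum is a polynomial in $u$ of degree less than $2p$, with coefficients depending on $v$.

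Assign each point of $Q$ to one good cube containing it, and use the monomials supported on each of the resulting pieces. This gives $k=O(p^d(t/w)^{d-1})$ pairs of functions with

$$\Big|\,\|u-v\|^{-\alpha}-\sum_{j=1}^k\phi_j(u)\psi_j(v)\Big|\le C2^{-p}\|u-v\|^{-\alpha}\qquad(u\in Q,\ v\in\Omega).\tag{8}$$

*Step 3: removing sources.* Suppose that the sources lie in $Q$. By Carathéodory's theorem for cones, the vector

$$\sum_ns_n\,(1,\phi_1(\rho_n),\dots,\phi_k(\rho_n))$$

is a nonnegative combination of at most $k+1$ of the vectors $(1,\phi_1(\rho_n),\dots,\phi_k(\rho_n))$. Take the coefficients as the new energies. This preserves the total energy and the approximate field in (8). If the sources lie in $\Omega$, use the $\psi_j$ instead.

Grid positions and sensors are distinct points with $O(B)$-bit coordinates. So $g_l\|\rho-r_l\|^{-\alpha}\le2^{O(B)}$ at every grid position $\rho$. The total energy is also at most $2^{O(B)}$. By (8), the exact field changes by at most $2^{O(B)-p}$, which is at most $\tau/4$ for a suitable $p=O(B)$. $\square$

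## Appendix C. Proof of Proposition 2

Rounding the energies of at most $N$ sources down to multiples of $2^{-CB}$ changes each $f_l$ by at most $\tau/4$, if $C$ is large. It therefore suffices to obtain (2) with $\tau/4$ and unrounded energies. The order of indices in property 2 of a split can be arranged by permuting states within types.

If $m\le28$, take any box and any partition into nonempty parts. Declare all types in $I$ exceptional, and let each part be its own proxy. From now on, assume $m>28$.

*Step 1: balance.* Take a smallest cube containing at least $m/28$ sources. Let $c$ be its center and $R$ its half-side. Then $R>0$, because the positions are distinct. Write $Q(t)=\{u:\|u-c\|_\infty\le t\}$.

The cube $Q(2R)$ is a union of at most 27 cubes of half-side $2R/3$, each containing fewer than $m/28$ sources. So more than $m/28$ sources lie outside $Q(2R)$. For $t\in[R,2R]$, let $Q=Q(t)$ and let $I_1$ consist of the sources in $Q$. This partition has property 1.

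*Step 2: choice of $t$.* Declare a type in $I$ exceptional if it has grid positions both inside and outside $Q(t)$. All other types obey property 3, and a pinned source is never exceptional.

Choose $t$ uniformly in $[R,2R]$. A type whose ellipsoid has diameter $\Delta$ is exceptional with probability at most $\min\{1,\Delta/R\}$, and only if that ellipsoid meets $Q(2R)$. For $0<u\le1$, the cube $Q(2R)$ is covered by $O(u^{-d})$ balls of diameter $uR$. So at most $\min\{m,C\lambda u^{-d}\}$ of the types meeting it have $\Delta\ge uR$. The expected number of exceptional types is thus at most

$$\int_0^1\min\{m,C\lambda u^{-d}\}\,du=O(\lambda^{1/d}m^{1-1/d}).$$

Put $\beta=Bm^{-1/d}$ and $w=\beta R$. Say that a source is in the *shell* if $\big|\|\rho_n-c\|_\infty-t\big|\le w$. The expected number of sources in the shell is at most $2\beta m=2Bm^{1-1/d}$. By Markov's inequality, some $t$ makes both numbers at most three times these bounds. Fix this $t$.

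*Step 3: proxies.* If $\beta>1/2$, then $m<2Bm^{1-1/d}$, and each part can be its own proxy. Otherwise, copy each source in the shell into the proxy of its part, and apply Proposition 1 twice:

- to the sources in $Q(t-w)$ and the sensors outside $Q(t)$;
- to the sensors in $Q(t)$ and the sources outside $Q(t+w)$.

Both boxes have sides at most $4R$. Each application therefore adds $O(B^d\beta^{1-d})=O(Bm^{1-1/d})$ sources to one proxy, with error at most $\tau/4$. This gives (2) and (3). $\square$

## Appendix D. Proof of Proposition 3

We prove the first two assertions by induction on $|I|$. Both are immediate for $|I|=1$.

Let $x_I$ be $0$-consistent with distinct positions, and let $V\subset\mathcal O$ be its set of violated constraints. Take a split that represents it. Permuting states within types changes neither consistency nor distinctness. For $l\in S_j$, (2) gives $|f_l(x_{I_{3-j}})-v_l|\le\tau$. Hence $f_l(x_{I_{3-j}})\in J_l^{3-j}$, and also $f_l(x_{I_j})\in J_l^j$ unless $l\in V$. With $q_1=|V\cap S_1|$ and $q_2=q-q_1$, both parts are $0$-consistent, so both tests accept.

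Conversely, suppose that both tests accept. Join the two configurations given by induction. Together they have at most $q_1+q_2=q$ exempt indices, all in $\mathcal O$. By (4), $J_l^1+J_l^2=J_l\pm2\tau$. So at every other index, the distance from $f_l(x_I)$ to $J_l$ is at most

$$(4|I_1|-2)\tau+(4|I_2|-2)\tau+2\tau=(4|I|-2)\tau.$$

A call with $m$ sources takes $2^{O(BK(m))}$ steps apart from its recursive calls, and makes at most that many calls. At depth $i$ we have $m\le(27/28)^iN$. The total time is therefore

$$2^{O\left(B\sum_iK((27/28)^iN)\right)},\tag{9}$$

where the sum has $O(\log 2N)$ terms. For $K$ in (3), the sum is $O(K(N))$. $\square$

## Appendix E. Proof of Proposition 4

*The inclusions.* Let $x\in F(0)$, with corresponding decay factor $\alpha$. Take $(x',\alpha')$ from Lemma 1(c). By Lemma 1(a), $x'$ is $0$-consistent for the intervals $J_l\pm\eta/4$. Proposition 3 gives $x_n'\in Z_n$. Thus every point of $F_n(0)$ is within $h\le\zeta$ of $Z_n$, which proves the first inclusion in (6).

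Now let $z\in Z_n$. By Proposition 3, there are $\alpha\in\mathcal A$ and a configuration with $x_n=z$ such that all but at most $q$ values $f_l$ are within $\eta/4+4N\tau=\eta/2$ of $J_l$. By Lemma 1(a), moving $x_n$ by at most $\zeta$ inside $\mathcal E_n$ changes these values by at most $\eta/4$. This proves the second inclusion.

*Tightness.* An ellipsoid feasible for (5) contains the cube of half-side $h$ around every point of $Z_n^\rho$. It therefore contains $F_n^\rho(0)$.

Let $H$ be any ellipsoid containing $F_n^\rho(\eta)$. By (6) and Lemma 1(b), $H$ contains the nonempty set $Z_n^\rho$ and some ball of radius $\zeta_0$. By symmetry and convexity, $H$ also contains the ball of radius $\zeta_0$ about its own center. Its dilation by $1+\eta/8$ about that center thus contains all points within $\eta\zeta_0/8=2h\ge\sqrt d\,h$ of $H$. So this dilation is feasible for (5). The output trace is at most

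$$(1+\eta/2)(1+\eta/8)^2\,\mathrm{opt}(F_n^\rho(\eta))\le(1+\eta)\,\mathrm{opt}(F_n^\rho(\eta)).$$

*Running time.* Algorithm 1 is called $2^{O(B)}$ times. Problem (5) has $O(1)$ variables, $2^{O(B)}$ constraints, and optimal value at least $h^2$. Its variables may be bounded by $2^{O(B)}$, and a unit ball of feasible points lies around $(c,P)=(0,2^{CB}\mathrm{Id})$. The ellipsoid method [20] therefore finds the required feasible solution in time $2^{O(B)}$. Proposition 3 now gives (7). $\square$

## Appendix F. Proofs of Lemma 2 and Proposition 5

*Lemma 2(a).* Sensor coordinates lie in $[-2^B,2^B]$, and distinct values differ by at least $2^{-2B}$. So an interval of length $R<2^{-2B}$ or $R>2^{B+2}$ contains a gap of length $R/4$. Every other interval contains a dyadic interval with length in $(R/4,R/2]$. At most $6B$ dyadic lengths arise in this way.

On each axis, divide every dyadic interval of these lengths into $k=\lceil6dB/\delta\rceil$ equal open parts. Discard the sensors whose coordinate lies in a least populated part, choosing one such part per interval. Each axis and length accounts for at most $L/k$ sensors, so at most $\delta L$ are discarded. The others are $1/(4k)$-porous.

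*Lemma 2(b).* The case $m\le28$ and the rounding of energies are handled as in Appendix C. For $m>28$, take $c$ and $R$ from Step 1 there. Each of the intervals $[c_i+R,c_i+2R]$ and $[c_i-2R,c_i-R]$ contains a gap of length $\theta R$. Place the faces of $Q$ at the midpoints of these gaps.

Put $w=\theta R/4$, and let $Q^a$ be the box obtained by moving all faces of $Q$ outward by $a$. Then $Q(R)\subset Q\subset Q^{w}\subset Q(2R)$. The sensors of $S_1$ lie in $Q^{-2w}$, and those of $S_2$ are at distance at least $w$ from $Q^w$.

Declare an unpinned type exceptional if its ellipsoid has diameter at least $w$ and meets $\partial Q$. Covering $\partial Q$ by balls of diameter $w$ shows that there are $O(\lambda\theta^{1-d})$ such types. Put a member of an exceptional type in $I_1$ exactly when it lies in $Q$. Assign the other types by property 3.

Every source in $Q$ is then in $I_1$. Every source of $I_1$ lies in $Q^w$, because a nonexceptional type with a grid position in $Q$ either has all its grid positions in $Q$ or has diameter below $w$. So the partition has property 1.

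Apply Proposition 1 to $I_1$ and $S_2$ with the box $Q^w$, and to $S_1$ and $I_2$ with the box $Q^{-2w}$. This gives proxies of size $O(B^d\theta^{1-d})$. $\square$

*Proposition 5.* The correctness arguments of Appendices D and E use only the existence of a representing split, so they still apply. The sum in (9) now has $O(B)$ terms, each of size $O((B^d+\lambda)(B/\delta)^{d-1})$. $\square$

## Appendix G. Proof of Proposition 6

### G.1 The formula and its drawing

Let $\Phi$ be a formula with $M$ clauses of three literals, where $M$ is sufficiently large. Introduce a variable $\chi$. Replace each clause $l_1\vee l_2\vee l_3$ by two copies of each of the clauses $l_1\vee l_2\vee u$ and $\neg u\vee l_3\vee\chi$, with a new variable $u$. Following [18], give every occurrence of a variable its own copy, and link the copies by a cycle of implications. From now on, $\chi$ denotes one of its copies.

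The resulting formula $\Psi$ has size $O(M)$ and the following properties.

- Every clause has two or three literals.
- Every variable occurs twice with one sign and once with the other. We call the latter its *single* occurrence.
- $\Psi$ has a satisfying assignment with $\chi$ true. It has one with $\chi$ false if and only if $\Phi$ is satisfiable.

Draw the variable–clause incidence graph in an integer grid of side $k=\Theta(M^{1/(d-1)})$, with each edge a grid path having $O(1)$ bends.

For $d=3$, we use the theorem of [19]. It states that an $n$-vertex graph of maximum degree at most 6 can be drawn in polynomial time without intersections, in a grid of side $O(\sqrt n)$ and with at most seven bends per edge.

For $d=2$, put vertex $i$ at $(4i,0)$ and give its edges the columns $4i-1$, $4i$ and $4i+1$, reached along row 0. Edge $j$ climbs its two columns and joins them in row $j$. Away from the vertices, two paths meet only at crossings where both go straight.

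In both cases, scale the drawing by 2 and orient every edge from its variable to its clause. Once $N$ is determined below, put $\omega=N^{-b-3}$ and $\eta=\omega^2$. We specify each measurement through its interval $J_l$.

### G.2 Part (a)

*Step 1: layout.* Give weight 2 to the two vertical unit segments at each crossing, and to the first unit segment of each single occurrence. Give weight 1 to all other unit segments. Scale the drawing again by an even integer $T$, to be fixed in Step 3.

On each scaled segment, the points at odd distance from its ends are the centers $c_n$ of the sources. The points at even distance, including the ends, carry *coupling sensors*. Source $n$ has energy 1, and its initial ball has center $c_n$ and radius $1/10$. It inherits the weight $w_n$ and the unit direction $e_n$ of its segment.

Distinct centers are at least $\sqrt2$ apart, so $\lambda=1$. Also $M\le N=O(TMk)$. The two intended positions of source $n$ are

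$$c_n+\sigma_n\omega w_ne_n,\qquad\sigma_n\in\{-1,1\}.\tag{10}$$

*Step 2: local constraints.* For a coupling sensor at $r$, define

$$\Gamma_r(\sigma)=\sum_n\sigma_nw_n\frac{\langle e_n,r-c_n\rangle}{\|r-c_n\|^{\alpha+2}}.$$

Let $\Lambda_r(\sigma)$ be the part of this sum with $\|r-c_n\|=1$. Define an interval $H_r$ by the following table, in which the adjacent sources are numbered locally.

| Position of $r$ | $\Lambda_r$ | $H_r$ | Meaning of $\Lambda_r\in H_r$ |
|---|---|---|---|
| Variable | $-(\sigma_1+\sigma_2+2\sigma_3)$ | $\{0\}$ | $\sigma_1=\sigma_2=-\sigma_3$ |
| Clause with $j$ literals | $\sigma_1+\dots+\sigma_j$ | $[2-j,j]$ | some $\sigma_i=1$ |
| Crossing | $\sigma_1-\sigma_2+2(\sigma_3-\sigma_4)$ | $\{0\}$ | $\sigma_1=\sigma_2$ and $\sigma_3=\sigma_4$ |
| Any other point | $w_1\sigma_1-w_2\sigma_2$ | $\{0\}\pm\lvert w_1-w_2\rvert$ | $\sigma_1=\sigma_2$ |

If $\Lambda_r\notin H_r$, its distance from $H_r$ is at least 2. All the constraints hold exactly when $\sigma$ encodes a satisfying assignment of $\Psi$, with $\sigma_n=1$ along the edges of true literals and $\sigma_n=-1$ along the others.

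*Step 3: the remaining terms.* We choose $T$ so that

$$|\Gamma_r(\sigma)-\Lambda_r(\sigma)|\le0.85\qquad\text{for all }r,\sigma.\tag{11}$$

Let $o$ be a point of $T\mathbb Z^d$ nearest to $r$. Then $r$ lies on one of the $d$ grid lines through $o$. A grid line through both $o$ and $r$ contributes at most

$$4\sum_{i=3,5,\dots}i^{-3}<0.21.$$

If a grid line through $o$ misses $r$, then $\|r-o\|\ge2$, and that line contributes at most

$$4\sum_{i=1,3,\dots}\frac{i}{(4+i^2)^2}\le4\Big(\frac1{25}+\frac3{169}+\sum_{i=5,7,\dots}i^{-3}\Big)<0.3.$$

The lines through $o$ thus contribute less than $0.81$ in total.

Every other grid line is at some distance $\Delta\ge T/2$ from $r$, and contributes $O(\Delta^{-\alpha})$. There are $O(j^{d-2})$ lines with $jT/2\le\Delta<(j+1)T/2$. Their total contribution is

$$O\Big(T^{-\alpha}\sum_{j=1}^{O(k)}j^{d-2-\alpha}\Big).$$

If $\alpha>d-1$, a constant $T$ makes this at most $0.04$. The only other case is $(d,\alpha)=(3,2)$, where $T=O(\sqrt{\log M})$ suffices. This proves (11).

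*Step 4: forcing the positions.* For each $n$, place *anchor sensors* at $c_n$ and at $c_n+\omega u$, for the $d-1$ coordinate vectors $u\perp e_n$. At an anchor of source $n$, both positions (10) contribute the same amount $a\ge(\sqrt5\,\omega)^{-\alpha}$. The other sources contribute between $0$ and $N$, wherever they are in their balls. Give the anchor an interval with integer endpoints that contains $[a,a+N]$ and lies in $[a-2,a+N+2]$. Every choice in (10) satisfies these constraints.

Conversely, let $x\in F(\eta)$ and write $\rho_n=c_n+\omega\xi$. At each of its anchors, source $n$ contributes $a(1+O(N\omega^2))$. Hence

$$\|\xi\|^2=w_n^2+O(N\omega^2),\qquad\|\xi-u\|^2=w_n^2+1+O(N\omega^2).$$

Subtraction gives $\langle\xi,u\rangle=O(N\omega^2)$ for each $u$. So $\rho_n$ is within $O(N\omega^3)$ of one of the positions (10).

*Step 5: the coupling readings.* Put $A_r=\sum_n\|r-c_n\|^{-\alpha}$. For positions within $O(N\omega^3)$ of (10), Taylor's theorem and $N\omega\le1$ give

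$$f_r(x)=A_r+\alpha\omega\big(\Gamma_r(\sigma)+O(N\omega)\big).$$

Give the sensor at $r$ the interval $A_r+\alpha\omega(H_r\pm1)$, with its endpoints rounded by at most $\omega^2$. All input numbers then have $O(\log N)$ bits.

By (11), every satisfying assignment yields a point of $F(0)$, since $0.85+O(N\omega)<1$. Conversely, for $x\in F(\eta)$, each $\Lambda_r$ is within $1.85+O(N\omega)<2$ of $H_r$. Hence $\Lambda_r\in H_r$ for all $r$, and the signs of $x$ encode a satisfying assignment.

*Step 6: the gap.* Let source 1 be the first source on an edge of $\chi$. If $\Phi$ is satisfiable, $F_1^\rho(0)$ contains both positions (10). Every enclosing ellipsoid then has trace at least $\omega^2$.

If $\Phi$ is unsatisfiable, $F_1^\rho(\eta)$ lies in a ball of radius $O(N\omega^3)$. An $N^b$-tight ellipsoid then has trace $O(N^{b+2}\omega^6)<\omega^2$.

So such an ellipsoid decides $\Phi$. The construction takes polynomial time and has $N=O(TM^{d/(d-1)})$. This proves NP-hardness and (a).

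### G.3 Part (b)

Define $N_0$ by $N_0^{(d-1+\gamma)/d}=M$, and put $\ell=\lceil N_0^{\gamma/(d-1)}\rceil=O(k)$. Cut the paths of Section G.1 into $O(Mk/\ell)=O(N_0)$ straight pieces of length $O(\ell)$. Cut only at integer points that are not crossings. Call the ends of the pieces *sites*.

Each piece carries one source. Its initial ellipsoid has the piece as its major axis, and its other semi-axes are $1/4$. Its energy is 2 on the first piece of a single occurrence, and 1 otherwise. Add unit-energy sources sharing one distant initial ball, so that $N=\Theta(N_0)$.

A ball of diameter $\Delta=O(\ell)$ comes within $1/4$ of $O(\ell^{d-1})$ grid lines. On each line, it comes within $1/4$ of $O(1)$ pieces of length at least $\Delta$. Therefore $\lambda=O(\ell^{d-1})=O(N^\gamma)$.

Fix a coordinate vector $u$. At each variable site $v$, place two sensors at $v\pm\omega u$, both with interval $[2\omega^{-\alpha},7\omega^{-\alpha}]$. At each other site, place one sensor at $v+\omega u$, with interval $[\omega^{-\alpha},7\omega^{-\alpha}]$. Round the endpoints outward to integers, by at most 2.

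*From assignments to states.* Given a satisfying assignment, put each source at the forward end of its piece if its literal is true, and at the backward end otherwise. Every variable site holds energy 2, and every other site holds energy between 1 and 6. Sources located elsewhere add $O(N)$ to a reading. So this state lies in $F(0)$.

*From states to assignments.* Let $x\in F(\eta)$. Call a source *near* a site if it is within $\sqrt\omega$ of it. This is possible only at an end of its own piece, and at no more than one end. The sources that are not near a site contribute $O(N\omega^{-\alpha/2})=o(\omega^{-\alpha})$ to its sensors. Hence every site has a near source.

At a variable site, one near source of energy 1 is not enough, because it is at distance at least $\omega$ from one of the two sensors. So for one of the two literals of the variable, the first sources of all its edges are near the site. Choose such a literal and declare it false.

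Now take a clause, and a source near its site. This source is not near the backward end of its piece. Unless that end is the variable site, the preceding source must therefore be near it. Continuing along the edge, we find that its first source is not near the variable site. So the literal of this edge is true, and the assignment satisfies $\Psi$.

*The gap.* Let source 1 be the first source on an edge of the literal $\neg\chi$. If $\Phi$ is satisfiable, both ends of its piece lie in $F_1^\rho(0)$, and every enclosing ellipsoid has trace at least $1/4$.

If $\Phi$ is unsatisfiable, the procedure above must declare $\neg\chi$ false. Source 1 is then near the variable site for every $x\in F(\eta)$. An $N^b$-tight ellipsoid has trace at most $dN^b\omega<1/4$.

Since $N^{\gamma/d}N^{1-1/d}=\Theta(M)$, this proves (b). $\square$
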